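# Near-Optimal Quantile-Constrained Control with Polylogarithmically Many Policy Switches

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for quantile-constrained reinforcement learning let every action depend on the reward accumulated so far. We ask how often this feedback is needed. Consider a finite-horizon Markov decision process with finitely many states, actions and reward values, whose accumulated reward stays in $[-R_\star,R_\star]$. Let $\ell=\log_2(2+R_\star/\eta)$. We prove that every policy is stochastically dominated, up to a shift $\eta$ in reward and an error $\varepsilon$ in probability, by a policy that runs at most $O(\varepsilon^{-2}\ell^2\log^6(\ell/\varepsilon))$ Markov policies in succession and reads the accumulated reward only when it switches. The guarantee holds at all times and thresholds simultaneously. The bound has no other dependence on the horizon or the model size, and needs no density, mixing or anti-concentration assumption. For integer rewards the shift can be removed, and a version holds for infinite-horizon discounted returns. Conversely, some instances need $\Omega(\ell/(\varepsilon^2\log(1/\varepsilon)))$ switches. The proof combines a comparison between feedback and Markov policies with a termination rule driven by squared risk credit. It is an existence proof and gives no running-time bound.

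## 1 Introduction

A treatment plan, an inventory rule or a portfolio is often required to do well on average while rarely ending below a stated level. In reinforcement learning (RL), with return $G$, this leads to

$$\max_\pi\ \mathbb E^\pi[G]\qquad\text{subject to}\qquad \Pr\nolimits^\pi(G\le q)\le\alpha .$$

A good policy must react to its own luck: the same state can call for caution after good rewards and for a gamble after bad ones. Anonymous (2027) build this into a policy-gradient method. Their actor sees the remaining return requirement at every step, and each transition is credited with the resulting change in violation probability.

In applications, however, a plan is revised occasionally and a fixed rule is followed in between. For expected return no revision is needed, because a Markov policy reproduces the state–action marginals of any policy (Derman and Strauch, 1966). For a quantile constraint, state augmentation allows a revision at every step. We study how many revisions are really required.

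Risk credits are increments of a bounded martingale, so their squares have bounded expected sum. This suggests revising only when enough credit has accumulated. Three obstacles stand in the way.

1. **Stale information causes an error at every step.** Bounding these errors separately introduces the horizon.
2. **The optimal violation probability can be discontinuous.** A tiny change in accumulated reward may decide the outcome, so no reward scale can be fixed in advance.
3. **Bounded credit is not enough.** With rewards of unrestricted precision, a revision can be necessary at a constant fraction of all steps (Theorem 2).

Our contributions are as follows.

- For finite models, we show that $O(\varepsilon^{-2}\ell^2\log^6(\ell/\varepsilon))$ revisions suffice to dominate any policy up to tolerances $\eta$ and $\varepsilon$ (Theorem 1).
- We apply this to the discounted problem with arbitrary bounded reward laws. For integer rewards and a strictly feasible finite-horizon problem, we obtain exact feasibility, even with a different constraint at every time (Corollaries 1 and 2).
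- We show that the exponent of $1/\varepsilon$ is optimal and that the dependence on $\ell$ is at least linear. We also show that two-sided approximation can require linearly many revisions in the horizon (Theorem 2).

Thus, for bounded integer rewards and fixed accuracy, the number of revisions falls from $H$, the horizon, to a polynomial in $\log H$.

## 2 Related Work

Three lines of work are close to ours.

**State augmentation.** Adding the accumulated reward to the state is standard for utility and percentile criteria (Bäuerle and Rieder, 2014; Chow et al., 2018). Lazzati and Metelli (2025) show that such policies reproduce every return distribution, whereas Markov policies can have constant error. These constructions consult the accumulated reward at every step. Our termination rule is built from a smoothed form of the transition-based risk advantage of Anonymous (2027). We do not use their anti-concentration assumption.

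**Limited adaptivity.** Block-adaptive policies for stochastic knapsack and target problems revise their plan a bounded number of times (Bhalgat et al., 2011; Fu et al., 2018). There the tracked quantity only increases, and the capacity or target is relaxed by a constant fraction. Barak and Talgam-Cohen (2026) study the approximation ratios of semi-adaptive knapsack policies. We allow arbitrary Markov dynamics and rewards of both signs, and our dependence on the threshold tolerance is polylogarithmic.

**Piecewise constant control.** Krylov (1999) and Jakobsen et al. (2019) bound the cost of holding the control of a diffusion fixed on short intervals. We borrow their idea of smoothing the value of the *restricted* problem to obtain an upper bound for the unrestricted one. They then use Taylor expansions, which are unavailable for general transitions. Proposition 1 replaces that step.

## 3 Methodology

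### 3.1 Problem formulation

We consider a Markov decision process (MDP) with finite state and action sets $\mathcal S,\mathcal A$, an initial state $s_0$, and decision times $0,\dots,H$. Given $(S_t,A_t)=(s,a)$, the pair $(R_t,S_{t+1})$ has a finitely supported law, which may depend on $t$. We write $\mathbb E_{s,a}$ for expectation under this law. Discounting is absorbed into the rewards.

Let $P_t=\sum_{j<t}R_j$. The last decision pays no reward, so $G=P_H$. We assume $|P_t|\le R_\star$ on every possible trajectory. Policies may be randomized and history-dependent.

An *option*, in the spirit of Sutton et al. (1999), is a pair $(\omega,\kappa)$. Here $\omega_t(s)\in\mathcal A$ is a deterministic Markov policy, and $\kappa_t(s,a,r,s')\in[0,1]$ is the probability of terminating after the indicated transition. Neither depends on the accumulated reward.

A **$K$-option policy** selects an option at time $0$ and whenever the current one terminates, with at most $K$ selections on every trajectory. Each selection depends only on an initial random seed, the number of previous selections, and $(t,S_t,P_t)$.

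We first treat a single objective. A *payoff system* consists of functions $g_t(s,a,x)\ge0$, nondecreasing in $x$, with $\sum_t\sup g_t\le1$. Put $c_t=\sum_{\tau\ge t}\sup g_\tau$. The optimal value with full feedback is

$$V_t(s,x)=\max_a\big\{g_t(s,a,x)+\mathbb E_{s,a}V_{t+1}(s',x+r)\big\},\qquad V_{H+1}=0. \tag{1}$$

Now start at $(t,s)$ with a termination rule $\kappa$. Let $\sigma\in\{t+1,\dots,H+1\}$ be the termination time, and let $X_\tau=P_\tau-P_t$. For running and terminal payoffs $F=(g,f)$, define

$$J^\pi_F(x)=\mathbb E^\pi\Big[\sum_{\tau=t}^{\sigma-1}g_\tau(S_\tau,A_\tau,x+X_\tau)+f_\sigma(S_\sigma,x+X_\sigma)\Big].$$

The value with $k$ options is

$$W_t^k(s,x)=\max_{(\omega,\kappa)}J^\omega_{(g,W^{k-1})}(x),\qquad W^0=0,\quad W^k_{H+1}=0. \tag{2}$$

The maximum exists by compactness. Both $V_t$ and $W_t^k$ are nondecreasing in $x$ and take values in $[0,c_t]$.

### 3.2 Comparing feedback with Markov policies

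Let $\mathcal L_w u(x)=\mathbb E\,u(x+Z)$, where $Z$ has the Laplace density $e^{-|z|/w}/(2w)$. Smoothing always acts on the reward variable.

Call $\kappa$ **$(w,\theta)$-confining** from $(t,s)$ if there are nonempty intervals $I_\tau(s')$ of length at most $w/2$ such that, under every policy,

$$\Pr\big(X_\tau\notin I_\tau(S_\tau)\text{ for some }t\le\tau<\sigma\big)\le\theta .$$

Until termination, time and state then locate the accumulated reward approximately.

**Proposition 1 (Comparison after smoothing).** *If $\kappa$ is $(w,\theta)$-confining from $(t,s)$, then for all integers $m,k\ge1$, all $x$ and every policy $\pi$,*

$$J^\pi_{(\mathcal L_w^mg,\ \mathcal L_w^mW^{k-1})}(x)\ \le\ \mathcal L_w^mW_t^k(s,x)+2\theta+2^{-m}.$$

The error is exponentially small in $m$, however many steps the option lasts.

### 3.3 Credit-triggered termination

We next construct a confining rule that terminates rarely. Fix an integer $m\ge3$, a number $\delta\in(0,1]$ and a scale $w>0$. Put

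$$b=8mw,\qquad \beta=\frac{\delta}{500m},\qquad \lambda=\frac m\beta .$$

Call $(t,s,x)$ **steep at scale $w$** if $V_t(s,x)-V_t(s,x-b)>\delta$. The rule starts from such a point.

**Step 1: Define a corridor.** Let $\mathcal E u(z)=\mathbb E\,u(z+w-b\xi)$, where $\xi$ is standard exponential. Set $v=\mathcal EV$ and

$$I_\tau(s')=\{z:\ |v_\tau(s',z)-v_t(s,x)|\le\beta\}.$$

Since $v$ is continuous and nondecreasing in $z$, this is a closed interval, possibly empty or unbounded. Call $(\tau,s')$ *narrow* if the interval is nonempty and has length at most $w/2$.

**Step 2: Measure the credit.** For a transition $(s',a,r,s'')$ at time $\tau$, define

$$D_\tau(z)=V_{\tau+1}(s'',z+r)-V_\tau(s',z),$$

$$e_\tau(z)=\tfrac12D_\tau(z)^2+\tfrac12\mathbb E_{s',a}\big[D_\tau(z)^2\big]-\mathbb E_{s',a}\big[D_\tau(z)\big].$$

By (1), $\mathbb E_{s',a}D_\tau\le0$, so $e_\tau\ge0$. Its conditional mean is $\bar e_\tau=\mathbb E_{s',a}[D_\tau^2-D_\tau]$. When the only payoff is $g_H=\mathbf 1\{x>q\}$, the quantity $-D_\tau$ is the transition-based risk advantage of Anonymous (2027), computed for an optimal policy.

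**Step 3: Ring an alarm.** At a narrow pair $(\tau,s')$, let $z^*$ be the right endpoint of $I_\tau(s')$. After the transition, an alarm rings with probability $1-e^{-h_\tau}$, where

$$h_\tau=2\lambda^2\,\mathcal Ee_\tau(z^*).$$

The option terminates if the alarm rings or the next pair is not narrow. This depends only on the time and the latest transition, so it is a valid termination rule.

Write $x_\tau=x+X_\tau$. An *escape* occurs if, for some $t<\tau\le\min(\sigma,H)$, no alarm rang at steps $t,\dots,\tau-1$ and $x_\tau\notin I_\tau(S_\tau)$.

**Proposition 2 (Properties of the trigger).** *The starting pair is narrow, and the following hold under every policy.*

1. *An escape has probability at most $2^{-m}$. In particular, the rule is $(w,2^{-m})$-confining.*
2. *If $\tau<\sigma$ and $x_\tau\in I_\tau(S_\tau)$, the conditional probability of an alarm at step $\tau$, given the history and $A_\tau$, is at most $4\lambda^2\,\mathbb E_\xi\,\bar e_\tau(x_\tau+2w-b\xi)$.*
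3. *If $\sigma\le H$ and neither an alarm nor an escape occurred, then $(\sigma,S_\sigma,x_\sigma)$ is not steep at scale $w$.*

## 4 Theoretical Analysis

We state the upper bound and its consequences, and then the lower bounds. Proofs are in Appendices A and B.

### 4.1 Few options suffice

**Theorem 1 (Dominance with few options).** *There is an absolute constant $C$ with the following property. Take any MDP as in Section 3.1, any $\varepsilon\in(0,\frac12]$ and any $\eta>0$, and let $\ell=\log_2(2+R_\star/\eta)$. For every policy $\pi$ there is a $K$-option policy $\pi'$ with*

$$K\le C\,\varepsilon^{-2}\ell^2\log^6(\ell/\varepsilon) \tag{3}$$

*such that*

$$\mathbb E^{\pi'}\varphi(S_t,A_t,P_t+\eta)\ \ge\ \mathbb E^\pi\varphi(S_t,A_t,P_t)-\varepsilon \tag{4}$$

*for every $t\le H$ and every $\varphi:\mathcal S\times\mathcal A\times\mathbb R\to[0,1]$ that is nondecreasing in its last argument.*

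Functions $\varphi$ that ignore the last argument show that the state–action marginals agree within $\varepsilon$ in total variation. Theorem 1 is therefore a counterpart of the Derman–Strauch theorem that also controls the accumulated reward. It covers a quantile constraint on one signal together with a separate additive objective.

**Corollary 1 (Discounted returns).** *Consider an infinite-horizon MDP with finite state and action sets, discount $\gamma\in(0,1)$ and arbitrary reward laws on $[-r_{\max},r_{\max}]$. Let $R_\star=r_{\max}/(1-\gamma)$, and take $\varepsilon,\eta,\ell$ as above. For every policy $\pi$ there is a $K$-option policy $\pi'$, reading a rounded accumulated reward and satisfying (3) with a larger absolute constant, such that*

$$\Pr\nolimits^{\pi'}(G\le q-\eta)\le\Pr\nolimits^\pi(G\le q)+\varepsilon\ \text{ for all }q,\qquad \mathbb E^{\pi'}G\ge\mathbb E^\pi G-\eta-2R_\star\varepsilon .$$

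**Corollary 2 (Exact thresholds and exact feasibility).** *In Section 3.1, suppose the rewards are integers, and let $\ell=\log_2(2+2R_\star)$.*

1. *Theorem 1 holds with no shift in (4).*
2. *Impose $\Pr(P_t\le q_t)\le\alpha_t$ at any set of times. Suppose some policy meets all these constraints with slack $\zeta\in(0,1]$, and let $\varepsilon\le\min(\zeta,\frac12)$. Then a $K$-option policy satisfying (3) meets every constraint exactly, and its mean return is within $4R_\star\varepsilon/\zeta$ of the constrained optimum.*

### 4.2 Lower bounds

The lower bounds allow more freedom than options do. A *phased policy* follows a deterministic Markov policy within each phase. It may begin a new phase at any step, using the entire history and private randomness. A $K$-option policy has at most $K$ phases.

**Theorem 2 (Necessary switches).** *The following instances have two states, two actions and integer rewards.*

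1. *For all integers $n\ge1$ and $M\ge2$, there is an MDP with $H=nM^2+1$ and $R_\star\le(4M^2)^{n+1}$ in which every phased policy with at most $nM^2/10$ phases in expectation satisfies*
$$\Pr(G\le0)>\min_\pi\Pr\nolimits^\pi(G\le0)+\frac1{70M}.$$
2. *For every $N\ge1$, there is an MDP with $H=N+1$ and rewards in $[-2,2]$ in which some policy has $G=0$ surely, but every phased policy with at most $N/10$ phases in expectation has $\Pr(G\ne0)>1/8$.*

In the first family, take $\eta=\frac12$ and $\varepsilon=1/(70M)$. Then $\ell=O(n\log M)$, and (4) requires

$$K=\Omega\Big(\frac{\ell}{\varepsilon^2\log(1/\varepsilon)}\Big).$$

The case $n=1$ shows that the exponent of $1/\varepsilon$ in (3) is optimal. The case $M=2$ shows that $\ell$ cannot be dropped.

The second family shows that monotonicity is essential. Theorem 1 cannot be made two-sided, and it cannot be extended to two accumulated signals such as $R_t$ and $-R_t$.

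## 5 Conclusion

Up to tolerances $\eta$ and $\varepsilon$, all the benefit of reward feedback for lower-quantile constraints is available with $O(\varepsilon^{-2}\ell^2\log^6(\ell/\varepsilon))$ Markov policies. Three questions remain open. Our bounds differ by a factor of $\ell$ and lower-order logarithms. We do not bound the time needed to find the options, and our constants are large. Finally, the probability error is additive, and a relative guarantee would be preferable when $\alpha$ is very small.

## A Proofs of the Propositions

### A.1 Proof of Proposition 1

We express the payoff of a policy through a nonnegative loss, find a Markov policy with about twice the least loss, and then remove the factor two by repeated smoothing.

Write $\mathcal L=\mathcal L_w$. The form of the Laplace density gives, for bounded Borel $u\ge0$,

$$\mathcal Lu(z)\le2\mathcal Lu(z')\qquad\text{whenever }|z-z'|\le w/2. \tag{5}$$

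Call $F=(g',f)$ *admissible* if both parts are nondecreasing in the reward variable, $0\le g'_\tau\le c_\tau-c_{\tau+1}$, and $0\le f_\tau\le c_\tau$. Smoothing preserves admissibility. With $\kappa$ fixed, define

$$\mathcal TF=\sup_\pi J_F^\pi,\qquad \mathcal MF=\max_\omega J_F^\omega ,$$

where $\omega$ ranges over deterministic Markov policies. These are nondecreasing functions of $x$ with values in $[0,1]$.

**Step 1: A loss identity.** Let $U_\tau(s',z)\in[0,1]$ be the optimal value for $F$ at time $\tau$, given that termination has not occurred. Thus $U_t(s,\cdot)=\mathcal TF$ and $U_{H+1}=0$. The Bellman gap

$$\Gamma_\tau(s',a,z)=U_\tau(s',z)-g'_\tau(s',a,z)-\mathbb E_{s',a}\big[\kappa_\tau f_{\tau+1}(s'',z+r)+(1-\kappa_\tau)U_{\tau+1}(s'',z+r)\big]$$

is nonnegative. Neither the transition law nor $\kappa$ depends on $z$, so we may apply $\mathcal L$ to this identity. Telescoping gives, for every policy,

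$$J^\pi_{\mathcal LF}(x)=\mathcal L\mathcal TF(x)-\mathbb E^\pi\sum_{\tau=t}^{\sigma-1}\mathcal L\Gamma_\tau(S_\tau,A_\tau,x+X_\tau). \tag{6}$$

Call the sum the *loss*. Telescoping from a later time shows that the conditional expected remaining loss is always at most $1$. By (6), the least expected loss is

$$\Delta=\mathcal L\mathcal TF(x)-\mathcal T\mathcal LF(x).$$

Let $\pi_0$ attain it.

**Step 2: A Markov policy with comparable loss.** Put

$$d_\tau(s',a)=\inf_{z\in I_\tau(s')}\mathcal L\Gamma_\tau(s',a,x+z).$$

By (5), the one-step loss lies between $d_\tau$ and $2d_\tau$ whenever $X_\tau\in I_\tau(S_\tau)$.

Consider an auxiliary MDP with the same transitions and termination rule, and with one-step cost $2d_\tau$. Add an action that quits at cost $1$. Following $\pi_0$ and quitting when $X_\tau$ first leaves its interval has expected cost at most $2\Delta+\theta$. The auxiliary costs do not depend on the accumulated reward, so backward induction gives a deterministic Markov policy whose expected cost is no larger.

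Let $\omega$ use that policy's actions, with an arbitrary action wherever it quits. Until $\omega$ reaches a quitting state or leaves the intervals, each one-step loss is at most $2d_\tau$. After either event, the expected remaining loss is at most $1$. The quitting cost pays for the first event, and the second has probability at most $\theta$. The expected loss of $\omega$ is therefore at most $2\Delta+2\theta$. By (6), for every $x$,

$$\mathcal M\mathcal LF(x)\ \ge\ 2\,\mathcal T\mathcal LF(x)-\mathcal L\mathcal TF(x)-2\theta. \tag{7}$$

**Step 3: Repeated smoothing.** Take $F=(g,W^{k-1})$ and define

$$a_i=\mathcal L^{m-i}\mathcal T\mathcal L^iF(x)\quad(0\le i\le m),\qquad a_*=\mathcal L^m\mathcal MF(x)+2\theta .$$

For each $\omega$ we have $J^\omega_{\mathcal L^iF}=\mathcal L^iJ^\omega_F\le\mathcal L^i\mathcal MF$. Hence $\mathcal M\mathcal L^iF\le\mathcal L^i\mathcal MF$.

For $i\ge1$, apply (7) to $\mathcal L^{i-1}F$ and then apply $\mathcal L^{m-i}$. This gives $a_*\ge2a_i-a_{i-1}$, that is,

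$$a_i-a_*\le\tfrac12(a_{i-1}-a_*).$$

Since $a_0-a_*\le1$, we obtain $a_m\le a_*+2^{-m}$. Finally, $J^\pi_{\mathcal L^mF}(x)\le a_m$, and $\mathcal MF\le W^k_t(s,\cdot)$ by (2). ∎

### A.2 Proof of Proposition 2

We use the representation

$$\mathcal Eu(z)=\int_{-\infty}^{z+w}b^{-1}e^{-(z+w-y)/b}u(y)\,dy .$$

For $u\ge0$ it implies

$$\mathcal Eu(z)\le2\mathcal Eu(z')\qquad\text{whenever }z\le z'\le z+w. \tag{8}$$

**Step 1: Steep points give narrow intervals.** Suppose $(\tau,s',z)$ is steep and $z\in I_\tau(s')$. Suppress $(\tau,s')$ and put $d=w/4$. By monotonicity,

$$\int_{z-b-d}^{z}\big[V(y+d)-V(y)\big]dy=\int_z^{z+d}V-\int_{z-b-d}^{z-b}V\ \ge\ d\,[V(z)-V(z-b)]>d\delta .$$

For $z'\in\{z-d,z\}$, the kernel of $\mathcal E$ at $z'$ is at least $e^{-2}/b$ on $[z-b-d,z]$. Therefore

$$v(z'+d)-v(z')>\frac{d\delta}{e^2b}=\frac{\delta}{32e^2m}>2\beta .$$

It follows that $I_\tau(s')\subset(z-d,z+d)$, so the pair is narrow. In particular, the starting pair is narrow.

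In the situation of claim 3, $x_\sigma\in I_\sigma(S_\sigma)$ and the pair $(\sigma,S_\sigma)$ is not narrow. The point therefore cannot be steep.

**Step 2: The alarm probability.** Suppose $\tau<\sigma$ and $x_\tau\in I_\tau(S_\tau)$. Then $x_\tau\le z^*\le x_\tau+w/2$. Applying (8) in both directions gives

$$\lambda^2\,\mathcal Ee_\tau(x_\tau)\ \le\ h_\tau\ \le\ 4\lambda^2\,\mathcal Ee_\tau(x_\tau+w). \tag{9}$$

The upper bound and $1-e^{-h}\le h$ prove claim 2.

**Step 3: The escape probability.** Under the conditions of Step 2, let

$$\Delta_\tau=v_{\tau+1}(S_{\tau+1},x_{\tau+1})-v_\tau(S_\tau,x_\tau)=\mathcal ED_\tau(x_\tau).$$

Write $\mathbb E_\tau$ for expectation given the history and $A_\tau$. Jensen's inequality, $\lambda\ge1$ and (9) give

$$h_\tau\ge\tfrac12\lambda^2\Delta_\tau^2+\tfrac12\lambda^2\mathbb E_\tau\Delta_\tau^2+\lambda|\mathbb E_\tau\Delta_\tau| .$$

We use an exponential supermartingale compensated by both realized and predictable variation, as in Delyon (2009). For every real $y$,

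$$e^{y-y^2/2}\le1+y+y^2/2 .$$

Indeed, $\log(1+y)\ge y-y^2/2$ for $y\ge0$, and $e^y\le1+y+y^2/2$ for $y\le0$. Consequently $\mathbb E_\tau e^{\pm\lambda\Delta_\tau-h_\tau}\le1$.

Hence, for either sign, the process

$$\mathbf 1\{\text{no alarm at steps }t,\dots,\tau-1\}\ \exp\!\big(\pm\lambda[v_\tau(S_\tau,x_\tau)-v_t(s,x)]\big)$$

is a nonnegative supermartingale when stopped at $\sigma$ or at the first exit from the intervals. Both processes start at $1$. At an escape, one of them exceeds $e^{\lambda\beta}=e^m$. An escape thus has probability at most $2e^{-m}\le2^{-m}$.

Every pair visited before $\sigma$ is narrow. The narrow intervals, shifted by $-x$ and completed by single points at the other pairs, therefore witness confinement. ∎

## B Proofs of the Main Results

### B.1 Proof of Theorem 1

Fix a payoff system. Steps 1–3 prove

$$W_0^K(s_0,\eta)\ge V_0(s_0,0)-\varepsilon/2, \tag{10}$$

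with $K$ independent of the payoff system. Step 4 makes the guarantee simultaneous.

Let $m=\lceil C_0\log_2(\ell/\varepsilon)\rceil$, where $C_0\ge3$ is an absolute constant chosen below. Define

$$w_j=\frac{2^j\eta}{4m},\qquad \rho_j=2mw_j,\qquad b_j=8mw_j=2\rho_{j+1}.$$

Let $j_\star$ be the least $j\ge0$ with $w_j\ge8R_\star$. Then $j_\star\le\ell+\log_2m+6$. Set $\delta=\varepsilon/(4(j_\star+1))$, and take $\lambda=500m^2/\delta$ as in Section 3.3.

**Step 1: A reference process.** We run the MDP with a virtual total $Y$ and a scale index $j$, both initially $0$. Time is divided into epochs. At the start of an epoch, as long as $j<j_\star$ and $(t,S_t,Y)$ is not steep at scale $w_j$, we perform a *raise*:

$$Y\leftarrow Y-b_j,\qquad j\leftarrow j+1 .$$

The epoch then uses one of two termination rules.

- If $j<j_\star$, it uses the rule of Section 3.3 at scale $w_j$, started from $(t,S_t,Y)$.
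- If $j=j_\star$, it runs to the end. This rule is $(w_j,0)$-confining because $|X_\tau|\le2R_\star$.

Within an epoch, actions maximize (1) at $(\tau,S_\tau,Y)$, and each reward is added to $Y$. Let $Y_\tau$ and $j_\tau$ be the values when $A_\tau$ is chosen.

There are at most $j_\star$ raises, and each lowers $V$ by at most $\delta$. Telescoping (1) gives

$$\mathbb E\sum_\tau g_\tau(S_\tau,A_\tau,Y_\tau)\ge V_0(s_0,0)-\varepsilon/4. \tag{11}$$

**Step 2: Counting epochs.** Fix $\xi\ge0$ and put

$$z_\tau=Y_\tau+2w_{j_\tau}-b_{j_\tau}\xi,\qquad M_\tau=V_\tau(S_\tau,z_\tau),\qquad M_{H+1}=0 .$$

A raise from scale $j$ changes $z$ by $-b_j+2w_j-b_j\xi\le0$. Therefore $M_{\tau+1}\le M_\tau+D_\tau(z_\tau)$, and both sides lie in $[0,1]$.

The function $\Psi(u)=(1-u)^2+(1-u)$ decreases from $2$ to $0$ on $[0,1]$. Since $\mathbb E_\tau D_\tau\le0$,

$$\mathbb E_\tau\Psi(M_{\tau+1})-\Psi(M_\tau)\ \ge\ \mathbb E_\tau D_\tau(z_\tau)^2-(3-2M_\tau)\,\mathbb E_\tau D_\tau(z_\tau)\ \ge\ \bar e_\tau(z_\tau).$$

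Thus $\mathbb E\sum_\tau\bar e_\tau(z_\tau)\le2$. Average over $\xi$ and use claim 2 of Proposition 2. The expected number of epochs that end with an alarm and contain no escape is at most $8\lambda^2$.

By claim 3, every other epoch is the last one, contains an escape, or is followed by a raise. The number $N\le H+1$ of epochs therefore satisfies

$$\mathbb EN\le8\lambda^2+1+2^{-m}\mathbb EN+j_\star .$$

Hence $\mathbb EN\le\bar N:=2(8\lambda^2+1+j_\star)$.

The same argument bounds the conditional expected number of remaining epochs at the start of any epoch. Applying Markov's inequality $m$ times yields

$$\Pr(N>K)\le2^{-m},\qquad\text{where } K:=m\lceil2\bar N\rceil. \tag{12}$$

Since $j_\star+1=O(\ell\sqrt m)$, we have $K=O(m^6\ell^2/\varepsilon^2)$. This is (3).

**Step 3: Comparison with the option value.** If $Z$ is Laplace with scale $w$, then $\mathbb Ee^{Z/(2w)}=4/3$. A sum of $m$ independent copies thus exceeds $2mw$ with probability at most $(4/(3e))^m\le2^{-m}$. By symmetry, for nondecreasing $u:\mathbb R\to[0,c]$,

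$$u(x-\rho_j)-c2^{-m}\ \le\ \mathcal L_{w_j}^mu(x)\ \le\ u(x+\rho_j)+c2^{-m}. \tag{13}$$

At the start of epoch $i\le K+1$, consider the potential

$$\Phi=\mathcal L_{w_j}^mW_t^{K-i+1}(S_t,Y+\rho_j),$$

and let $\Phi=0$ once the episode has ended. Since $2\rho_0=\eta$, its initial value is at most $W_0^K(s_0,\eta)+2^{-m}$.

A raise increases $\Phi$ by at most $2\cdot2^{-m}$. Indeed, with the other arguments suppressed, (13) gives

$$\mathcal L_{w_{j+1}}^mW(Y-\rho_{j+1})\ \le\ W(Y)+2^{-m}\ \le\ \mathcal L_{w_j}^mW(Y+\rho_j)+2\cdot2^{-m}.$$

During epoch $i\le K$, apply Proposition 1 to the reference policy, with $x=Y+\rho_j$, $k=K-i+1$ and $\theta=2^{-m}$. The expected smoothed payoff of the epoch, plus the expected next potential before raises, is at most $\Phi+3\cdot2^{-m}$.

Summing over the first $K$ epochs and using $\Phi\ge0$ gives

$$\mathbb E\sum_{\tau\text{ in the first }K\text{ epochs}}\mathcal L^m_{w_{j_\tau}}g_\tau(S_\tau,A_\tau,Y_\tau+\rho_{j_\tau})\ \le\ W_0^K(s_0,\eta)+(3K+2j_\star+1)2^{-m}.$$

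By (11), (12), (13) and $\sum_\tau\sup g_\tau\le1$, the left side is at least $V_0(s_0,0)-\varepsilon/4-2\cdot2^{-m}$.

Since $K=O(m^6\ell^2/\varepsilon^2)$ with an implied constant independent of $C_0$, a sufficiently large absolute $C_0$ gives $(3K+2j_\star+3)2^{-m}\le\varepsilon/4$. This proves (10).

To realize this value, select a maximizer of (2) at $(t,S_t,P_t+\eta)$ whenever $k$ selections remain. When $k=1$, suppress termination, which cannot lower the payoff because $g\ge0$. The result is a $K$-option policy with

$$\mathbb E\sum_tg_t(S_t,A_t,P_t+\eta)\ge V_0(s_0,0)-\varepsilon/2. \tag{14}$$

**Step 4: One policy for all payoffs.** Let $\mathcal X$ be the finite set of possible values of $P_t$ and $P_t+\eta$, over all $t$. Payoff systems restricted to $\mathcal X$ form a compact convex set, and each extends to $\mathbb R$ as a step function. The trajectory laws of $K$-option policies form a convex set, because the initial seed permits mixtures.

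The expression

$$\mathbb E^{\pi'}\sum_tg_t(S_t,A_t,P_t+\eta)-\mathbb E^\pi\sum_tg_t(S_t,A_t,P_t)$$

is continuous and affine in $g$ and in the law of $\pi'$. By (14), its supremum over $\pi'$ is at least $-\varepsilon/2$ for every $g$.

For a continuous biaffine function on two convex sets, one of them compact, the supremum and infimum may be exchanged (Sion, 1958). Hence a single $\pi'$ makes the expression at least $-\varepsilon$ for all $g$. Taking $g_t=\varphi$ at one time and zero elsewhere proves (4). ∎

### B.2 Proofs of the corollaries

**Corollary 1.** Choose $H\ge1$ with $\gamma^HR_\star\le\eta/5$. For $t<H$, round $\gamma^tR_t$ toward zero to a multiple of $\eta/(5H)$, and discard later rewards. This defines a model as in Section 3.1, whose return $\widetilde G$ satisfies $|G-\widetilde G|\le2\eta/5$.

The policy $\pi$ is a valid policy in this model, since it can privately sample each unrounded reward from its conditional law given the rounded transition. Apply Theorem 1 with shift $\eta/5$. After time $H$, continue the last option with arbitrary fixed actions and no termination. Then

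$$\Pr\nolimits^{\pi'}(G\le q-\eta)\le\Pr\nolimits^{\pi'}\!\big(\widetilde G+\tfrac\eta5\le q-\tfrac{2\eta}5\big)\le\Pr\nolimits^\pi\!\big(\widetilde G\le q-\tfrac{2\eta}5\big)+\varepsilon\le\Pr\nolimits^\pi(G\le q)+\varepsilon .$$

For the mean, use (4) with $\varphi(x)=(\operatorname{clip}(x,-R_\star,R_\star)+R_\star)/(2R_\star)$. This gives $\mathbb E^{\pi'}\widetilde G+\eta/5\ge\mathbb E^\pi\widetilde G-2R_\star\varepsilon$, and the claim follows. ∎

**Corollary 2.** For the first claim, apply Theorem 1 with $\eta=\frac12$ to $\varphi(s,a,\lfloor x\rfloor)$.

For the second, mix a constrained optimum with the strictly feasible policy, giving the latter weight $\varepsilon/\zeta$. The mixture has slack $\varepsilon$ in every constraint and loses at most $2R_\star\varepsilon/\zeta$ in mean return. Apply the first claim to this mixture. Each violation probability increases by at most $\varepsilon$, and the mean decreases by at most a further $2R_\star\varepsilon\le2R_\star\varepsilon/\zeta$. ∎

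### B.3 Proof of Theorem 2

Both instances have a live state and an absorbing state with zero reward. Step $0$ stays live. At each step $k=1,\dots,N$, the live state is absorbed with probability $p=1/(2N)$, independently of everything else. Let $E_k$ be the event of being live at step $k$. Then

$$p\sum_{k=1}^N\Pr(E_k)=1-(1-p)^N\ge1-e^{-1/2}>0.39. \tag{15}$$

For a phased policy, let $A_k^\circ$ be the action prescribed for the live state at step $k$ by the Markov policy in force at step $k-1$. On $E_k$, the action $A_k$ differs from $A_k^\circ$ only if a new phase begins. With at most $N/10$ phases in expectation,

$$p\sum_{k=1}^N\Pr(E_k,\ A_k\ne A_k^\circ)\le0.05. \tag{16}$$

**Part 1.** Let $N=nM^2$. Assign step $k$ to stage $i(k)=\lceil k/M^2\rceil$, and put $u_i=(4M^2)^i$. Let $\xi_1,\dots,\xi_N$ be independent, taking the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$.

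The transition into the live state at step $k\le N$ pays $u_{i(k)}\xi_k$. Surviving step $N$ pays zero. Absorption at step $k$ pays $-u_{i(k)}(\Theta-\frac12)$, where

$$\Theta=2Q\ \text{ under action }0,\qquad \Theta=2Q+\chi\ \text{ under action }1 .$$

Here $Q$ is uniform on $\{-M,\dots,M-1\}$ and $\chi$ is an independent uniform sign. All rewards are integers.

Let $Z_k$ be the sum of the variables $\xi_j$, $j\le k$, from the current stage. Earlier stages contribute less than $u_{i(k)}/3$ in absolute value. Hence $R_\star\le(4M^2)^{n+1}$, and after absorption at step $k$ we have $G>0$ exactly when $\Theta\le Z_k$.

For an integer $z$ with $|z|\le2M-2$, the probability of $\Theta\le z$ under action $1$, minus that under action $0$, equals

$$\frac1{2M}\Big(\frac{\lfloor(z-1)/2\rfloor+\lfloor(z+1)/2\rfloor}{2}-\lfloor z/2\rfloor\Big)=\begin{cases}-1/(4M),&z\text{ even},\\ +1/(4M),&z\text{ odd}.\end{cases}$$

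An action affects the return only if absorption follows it. An optimal policy therefore chooses the better action for $Z_k$ at every step. The excess violation probability of any policy is at least

$$\frac p{4M}\sum_k\Pr\big(E_k,\ |Z_k|\le2M-2,\ A_k\not\equiv Z_k \bmod 2\big).$$

Given $E_k$, the parity of $\xi_k$ is uniform and independent of $A_k^\circ$ and the earlier noise. Thus $A_k^\circ\not\equiv Z_k$ has conditional probability $\frac12$. Chebyshev's inequality gives

$$\Pr(|Z_k|\ge2M-1\mid E_k)\le\frac{M^2/2}{(2M-1)^2}\le\frac29 .$$

By (15) and (16), the excess is at least

$$\frac1{4M}\Big(0.39\cdot\frac5{18}-0.05\Big)>\frac1{70M}.$$

**Part 2.** Let $\xi_1,\dots,\xi_N$ be independent uniform signs, and let $\xi_{N+1}=0$. The actions are $\pm1$. Step $0$ pays $\xi_1$. A live step $k\in\{1,\dots,N\}$ pays $A_k$ on absorption and $A_k+\xi_{k+1}$ otherwise. The policy $A_k=-\xi_k$ gives $G=0$ surely.

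Absorption at step $k$ gives $G=P_k+A_k$. Given $E_k$, the sign $\xi_k$ is independent of $P_k-\xi_k+A_k^\circ$. Hence $P_k+A_k^\circ\ne0$ has conditional probability at least $\frac12$. By (15) and (16),

$$\Pr(G\ne0)\ge\frac{0.39}2-0.05>\frac18 .\qquad ∎$$
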